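# A short proof of the regret bound for Stochastic Gradient Bandits

Claude

*Autonomous unpublished manuscript*

Research note, January 2027

## Abstract

We give a short, self-contained proof of Baudry's finite-time regret bound for stochastic gradient bandits, with the same assumptions and constants. Earlier proofs expand the Lyapunov function of Jia and Ouyang over all subsets of suboptimal arms, then cancel drift terms between subsets of consecutive sizes. We keep it as a product and differentiate it along one pair of arms at a time. Two estimates then suffice, and their sum is the required drift inequality. We also give a new proof that the asymptotic regret coefficient is $\frac{K-1}{K\eta}$, with a lower bound valid at every horizon and an $O(\log\log T)$ remainder in the upper bound.

## Introduction

This note revisits the regret bound of Baudry (2026, Theorem 2.1), which refines Jia and Ouyang (2026, Theorem 3). Both results use the decomposition of regret into a post-convergence term and a failure term, introduced by Baudry et al. (2025, equation (7)). Nearly all the work in their proofs concerns the failure term.

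We keep this decomposition. We also keep three ingredients of Jia and Ouyang: their Lyapunov function, their Taylor estimate for a single exponential in pairwise form, and their short bound on the post-convergence term. The constants, and the idea of bounding the failure term directly, are Baudry's. Everything we use from these works is proved again below.

Our contributions are as follows.

(1) *A failure bound without subsets.* We express the one-step estimate through a differential operator and apply it once, to the whole Lyapunov function (Lemma 2.3). This removes the subset drift estimate, the reindexing of cross terms, and the absorption between subset sizes.

(2) *The exact coefficient without pathwise analysis.* Baudry (2026, Lemma 3.1) identifies the coefficient $\frac{K-1}{K\eta}$. The lower bound there uses Doob's inequality, the Borel–Cantelli lemma, and a pathwise comparison of allocations. We replace these by Jensen's inequality and a scalar recursion. We also obtain a smaller remainder in the upper bound (Lemma 3.1).

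Section 1 gives the setting and describes the earlier argument. Section 2 proves the main theorem in full. Section 3, which the main theorem does not need, treats the exact coefficient.

## 1 Discrete-time SGB and its existing analysis

### 1.1 Algorithm, notation, and moment condition

There are $K\ge2$ arms, with means $\mu_1>\max_{i>1}\mu_i$. Put $\Delta_i=\mu_1-\mu_i$, and let $\Delta_{\min}$ and $\Delta_{\max}$ be the extreme values of $\Delta_i$ over $i>1$. Let $\mathcal F_t$ be the information available before the action of round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

For a logit vector $\theta\in\mathbb R^K$, set
$$\pi_i=\frac{e^{\theta_i}}{\sum_j e^{\theta_j}},\qquad \Delta^\pi=\sum_{i>1}\pi_i\Delta_i .$$
A subscript $t$ denotes evaluation at $\theta_t$.

In round $t$, the Stochastic Gradient Bandit algorithm (SGB) draws $A_t$ from $\pi_t$ and receives a reward $Y_t$ with $\mathbb E[Y_t\mid\mathcal F_t,A_t=i]=\mu_i$. Given an $\mathcal F_t$-measurable baseline $b_t$ and a fixed $\eta>0$, it sets $X_t=Y_t-b_t$ and
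$$\theta_{t+1}=\theta_t+\eta X_t(e_{A_t}-\pi_t),\tag{1.1}$$
starting from the zero vector at $t=1$. The coordinates of each increment sum to zero, so
$$\sum_{i=1}^K\theta_{t,i}=0.\tag{1.2}$$
The regret is $R_T=\mathbb E\sum_{t=1}^T\Delta^\pi_t$.

**Moment assumption.** For $q\in\{1,K\}$, we assume that a finite deterministic constant $\Gamma_q=\Gamma_q(\eta)$ satisfies
$$\mathbb E\big[X_t^2e^{\eta q|X_t|}\mid\mathcal F_t,A_t=i\big]\le\Gamma_q\qquad\text{for all }t,i.\tag{1.3}$$
We abbreviate $\gamma_q=\eta\Gamma_q/2$. We have $\Gamma_q>0$, since otherwise every mean would equal $b_t$. The logits are integrable, since $\mathbb E|X_t|\le\sqrt{\Gamma_1}$.

### 1.2 The argument of Jia–Ouyang and Baudry

Both earlier proofs control the failure term through the function
$$\sum_{\varnothing\ne A\subseteq\{2,\dots,K\}}C^{|A|-1}\prod_{i\in A}\frac{\pi_i}{\pi_1}
=\frac1C\left(\prod_{i>1}\Big(1+C\frac{\pi_i}{\pi_1}\Big)-1\right).$$
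Jia and Ouyang record both expressions, but the drift calculations use the left one. They bound the drift of each summand, transfer each positive cross term from $A$ to a larger set $A\cup\{j\}$, count the terms that each set receives, and compare coefficients size by size (Baudry, 2026, Sections 2.1 and 2.1.1). We calculate with the product instead.

## 2 Main result and short proof

**Theorem 2.1** (Baudry, 2026, Theorem 2.1)**.** *In the setting of Section 1.1, let $\varepsilon\in(0,1)$ and suppose that*
$$\eta K\Gamma_K\le2(1-\varepsilon)\Delta_{\min}.\tag{2.1}$$
*Put*
$$C_\varepsilon=\frac{\Delta_{\max}-\Delta_{\min}+\eta\Gamma_K/2}{\varepsilon\Delta_{\min}}.$$
*Then, for every integer $T\ge1$,*
$$R_T\le\frac{K-1}{\eta}\log\left(1+\frac{\eta\Delta_{\max}+\eta^2\Gamma_1/2}{K}\,T\right)+\frac1{\eta\varepsilon}\,\frac{(1+C_\varepsilon)^{K-1}-1}{C_\varepsilon}.\tag{2.2}$$

**Splitting the drift over pairs of arms.** Let $\partial_{ij}=\frac{\partial}{\partial\theta_i}-\frac{\partial}{\partial\theta_j}$, and define
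$$\mathcal L_qf=\sum_{1\le i<j\le K}\pi_i\pi_j\Big[(\mu_i-\mu_j)\,\partial_{ij}f+\gamma_q\,\partial_{ij}^2f\Big].\tag{2.3}$$
Each summand is symmetric in $i$ and $j$. Let $\mathcal E_q$ be the set of finite nonnegative linear combinations of functions $e^{v^\top\theta}$ with $\max_iv_i-\min_iv_i\le q$. The following consequence of Taylor's formula is proved in Section 2.2.

**Lemma 2.2** (One-step estimate)**.** *For $q\in\{1,K\}$ and $f\in\mathcal E_q$, every $f(\theta_t)$ is integrable and*
$$\mathbb E_t[f(\theta_{t+1})]\le f(\theta_t)+\eta\,\mathcal L_qf(\theta_t).$$

The operator does not depend on how $f$ is written as a sum of exponentials, so we can evaluate it without expanding $f$.

*Proof of Theorem 2.1.*

**1. Regret decomposition.** Write $R_T=P_T+B_T$, where
$$P_T=\mathbb E\sum_{t=1}^T\pi_{t,1}\Delta_t^\pi,\qquad B_T=\mathbb E\sum_{t=1}^T(1-\pi_{t,1})\Delta_t^\pi$$
are the post-convergence and failure terms. By (1.1),
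$$\mathbb E_t[\theta_{t+1,1}-\theta_{t,1}]=\eta\sum_i\pi_{t,i}(\mu_i-b_t)(\mathbf 1\{i=1\}-\pi_{t,1})=\eta\pi_{t,1}\Delta_t^\pi .$$
Therefore
$$\eta P_T=\mathbb E[\theta_{T+1,1}].\tag{2.4}$$

**2. The post-convergence term.** This step follows Jia and Ouyang; a similar estimate for $e^{-\theta_i}$ appears in Lattimore (2026). By (1.2) and the AM–GM inequality, $\sum_je^{\theta_{t,j}}\ge K$. Hence, along the trajectory,
$$\mathcal L_1e^{-\theta_i}=e^{-\theta_i}\pi_i\sum_{j\ne i}\pi_j(\mu_j-\mu_i+\gamma_1)\le\frac{\Delta_{\max}+\gamma_1}{K}.$$
Now (2.4), (1.2), Jensen's inequality and Lemma 2.2 give
$$\eta P_T=\sum_{i>1}\mathbb E[-\theta_{T+1,i}]\le\sum_{i>1}\log\mathbb E\big[e^{-\theta_{T+1,i}}\big]\le(K-1)\log\Big(1+\frac{\eta(\Delta_{\max}+\gamma_1)}{K}T\Big).$$
This yields the first term of (2.2).

**3. The failure term.** We use the following lemma, proved in Section 2.1.

**Lemma 2.3** (Drift of the product)**.** *Assume (2.1), and let $c_2,\dots,c_K$ satisfy*
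$$\varepsilon\Delta_{\min}c_i\ge\Delta_i-\Delta_{\min}+\gamma_K.\tag{2.5}$$
*Then $V(\theta)=\prod_{i>1}(1+c_ie^{\theta_i-\theta_1})$ belongs to $\mathcal E_K$, and*
$$\mathcal L_KV\le-\varepsilon\Delta^\pi\sum_{i>1}c_i\pi_i .$$

Take every $c_i$ equal to $C_\varepsilon$, so that $\mathcal L_KV\le-\varepsilon C_\varepsilon(1-\pi_1)\Delta^\pi$. Take expectations in Lemma 2.2 and sum over $t$. Since $V\ge1$,
$$\eta\varepsilon C_\varepsilon B_T\le V(0)-\mathbb E[V(\theta_{T+1})]\le(1+C_\varepsilon)^{K-1}-1 .$$
This yields the second term of (2.2). $\square$

### 2.1 Proof of the product drift estimate

*Proof of Lemma 2.3.* In this proof, $i$ and $j$ range over the suboptimal arms. Put $x_i=c_ie^{\theta_i-\theta_1}$, so that $V=\prod_i(1+x_i)$ and $\pi_1x_i=c_i\pi_i$. Let $V_i$ be the product with factor $i$ omitted. For $i\ne j$, let $V_{ij}$ be the product with factors $i$ and $j$ omitted. These products are all at least one.

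Every exponential $e^{v^\top\theta}$ occurring in $V$ has a positive coefficient, with $v_i\in\{0,1\}$ and $1-K\le v_1\le0$. Thus $V\in\mathcal E_K$. Since $0\le v_j-v_1\le K$, we also have $\partial_{j1}^2V\le K\,\partial_{j1}V$.

**Pairs containing the optimal arm.** The product rule gives
$$\pi_1\,\partial_{j1}V=\pi_1\Big(x_jV_j+\sum_ix_iV_i\Big)\ge\sum_ic_i\pi_iV_i .$$
By (2.1), $-\Delta_j+K\gamma_K\le-\varepsilon\Delta_j$. The total contribution of the pairs $\{1,j\}$ to $\mathcal L_KV$ is therefore at most
$$\sum_j\pi_j(-\Delta_j+K\gamma_K)\,\pi_1\partial_{j1}V\le-\varepsilon\Delta^\pi\sum_ic_i\pi_iV_i.\tag{2.6}$$

**Pairs of suboptimal arms.** Write $V=V_{ij}(1+x_ix_j+x_i+x_j)$. Both $V_{ij}$ and $x_ix_j$ are constant in the direction $e_i-e_j$, so
$$\partial_{ij}V=(x_i-x_j)V_{ij},\qquad\partial_{ij}^2V=(x_i+x_j)V_{ij}.$$
Written as a sum over ordered pairs, the total contribution of these pairs is
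$$\sum_{i\ne j}\pi_i\pi_j(\Delta_i-\Delta_j+\gamma_K)\,x_jV_{ij}\le\varepsilon\Delta^\pi\sum_ic_i\pi_i(V_i-1).\tag{2.7}$$
Here we used $\Delta_i-\Delta_j+\gamma_K\le\varepsilon c_i\Delta_j$, which follows from (2.5), together with $0\le x_jV_{ij}=V_i-V_{ij}\le V_i-1$.

Adding (2.6) and (2.7) proves the lemma. $\square$

**Remark 2.4** (Unequal weights)**.** Baudry (2026, Remark 2.4) suggests that keeping the individual gap differences could improve the bound. Lemma 2.3 gives one such improvement. If (2.1) holds with $\varepsilon=\frac12$, the weights $c_i=\frac1K+2\big(\frac{\Delta_i}{\Delta_{\min}}-1\big)$ satisfy (2.5). They also satisfy $c_i\ge\frac1K$ and $1+c_i\le\big(1+\frac1K\big)\big(\frac{2\Delta_i}{\Delta_{\min}}-1\big)$. Step 3 then gives
$$B_T\le\frac{2eK}{\eta}\prod_{i>1}\Big(\frac{2\Delta_i}{\Delta_{\min}}-1\Big).$$
Each arm with the smallest gap contributes a factor of one to this product.

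### 2.2 Supporting result

*Proof of Lemma 2.2.* By linearity, it suffices to treat $f=e^{v^\top\theta}$. Recall the covariance identity
$$\operatorname{Cov}_\pi(u,v):=\sum_i\pi_iu_i(v_i-\pi^\top v)=\sum_{i<j}\pi_i\pi_j(u_i-u_j)(v_i-v_j).$$
Since $\partial_{ij}f=(v_i-v_j)f$, it gives
$$\mathcal L_qf=f\cdot\big(\operatorname{Cov}_\pi(\mu,v)+\gamma_q\operatorname{Cov}_\pi(v,v)\big).\tag{2.8}$$

By (1.1), $f(\theta_{t+1})=f(\theta_t)e^\xi$, where $\xi=\eta X_t(v_{A_t}-\pi_t^\top v)$ and $|\xi|\le\eta q|X_t|$. Apply Taylor's inequality $e^\xi\le1+\xi+\frac12\xi^2e^{|\xi|}$, condition on $A_t$, and use (1.3). The baseline cancels because $\sum_i\pi_{t,i}(v_i-\pi_t^\top v)=0$, which leaves
$$\mathbb E_t[e^\xi]\le1+\eta\operatorname{Cov}_{\pi_t}(\mu,v)+\eta\gamma_q\operatorname{Cov}_{\pi_t}(v,v).$$
By (2.8), this is the claimed inequality. Its right side is bounded by a deterministic constant, so $f(\theta_t)$ is integrable by induction on $t$. $\square$

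The proof of Theorem 2.1 is now complete.

## 3 Two-sided bounds with the exact coefficient

Lemma 2.2 also gives a short route to the second result of Baudry (2026). Throughout this section, $\kappa=\frac K{K-1}$.

**Lemma 3.1** (Exact logarithmic coefficient)**.** *Under the assumptions of Theorem 2.1, fix $T\ge1$ and put*
$$M=1+4\eta\Delta_{\max}T,\qquad N=\frac{2\eta\Delta_{\max}}{\Delta_{\min}}R_T .$$
*Then*
$$P_T\le\frac{\log M+\log(K+N)+2}{\kappa\eta}+B_T,\tag{3.1}$$
$$R_T\ge\frac{\log(1+\eta\Delta_{\min}T)}{\kappa\eta}.\tag{3.2}$$
*If $K=2$, then also $P_T\le\frac1{2\eta}\log M$.*

For a fixed instance and learning rate, Section 2 gives $B_T=O(1)$ and $N=O(\log T)$. Hence $P_T/\log T$ and $R_T/\log T$ both converge to $\frac{K-1}{K\eta}$.

The lemma also implies the remaining assertion of Baudry (2026, Lemma 3.1). With $\Lambda_T=(K-1)M$, this states that for all sufficiently large $T$,
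$$P_T\le\frac{K-1}{K\eta}\log\Lambda_T+\frac2{K\eta}\sqrt{\log(K-1)\log\Lambda_T}+\sup_sB_s .$$
For $K\ge3$, the square-root term eventually exceeds the $O(\log\log T)$ remainder in (3.1). For $K=2$, the last assertion of the lemma applies.

### 3.1 An upper bound from probability ratios

As in Baudry's proof, we bound the growth of a ratio with numerator $\pi_1$ and the drift of the logarithm of a sum of exponentials. Fixing one suboptimal arm as the denominator lets a single function do both, with no power parameter to optimize.

*Proof of the upper bounds in Lemma 3.1.* Fix $j>1$. Put $\rho_i=e^{\theta_i-\theta_j}=\pi_i/\pi_j$ and $S=\sum_{i>1}\rho_i$. These functions belong to $\mathcal E_K$, and (2.1) gives $\gamma_K\le\Delta_{\min}/2$.

For $f=\rho_1$, each bracket in (2.3) is at most $(2\Delta_{\max}+4\gamma_K)\rho_1\le4\Delta_{\max}\rho_1$. The weights of the brackets sum to at most $1-\pi_1$. Since $(1-\pi_1)\rho_1=\pi_1S$,
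$$\mathcal L_K\rho_1\le4\Delta_{\max}S.\tag{3.3}$$
If $K=2$, then $S=1$, and so $2\eta P_T=\mathbb E[\log\rho_1(\theta_{T+1})]\le\log M$ by Jensen's inequality and Lemma 2.2.

For $i\notin\{1,j\}$, apply (2.8) with $v=e_i-e_j$ and use $\operatorname{Cov}_\pi(v,v)\le\pi_i+\pi_j$. This gives
$$\begin{aligned}\mathcal L_K\rho_i&\le\rho_i\big[\pi_i(\Delta^\pi-\Delta_i+\gamma_K)+\pi_j(\Delta_j-\Delta^\pi+\gamma_K)\big]\\&\le(1-\pi_1)\Delta^\pi\rho_i+2\Delta_{\max}\pi_i .\end{aligned}$$
As $\rho_j$ is constant, summing over $i$ yields
$$\mathcal L_KS\le(1-\pi_1)\Delta^\pi S+\frac{2\Delta_{\max}}{\Delta_{\min}}\Delta^\pi.\tag{3.4}$$

Let $U=N+S+\rho_1/M$. The numbers $M$ and $N$ are positive and deterministic, so $U\in\mathcal E_K$. Moreover $U\ge N$ and $U\ge S\ge1$. Using $\log u\le u-1$, Lemma 2.2, (3.3) and (3.4), we get
$$\mathbb E_t\left[\log\frac{U(\theta_{t+1})}{U(\theta_t)}\right]\le\frac{\eta\,\mathcal L_KU(\theta_t)}{U(\theta_t)}\le\eta(1-\pi_{t,1})\Delta_t^\pi+\frac{\Delta^\pi_t}{R_T}+\frac1T .$$
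Take expectations and sum over $t\le T$. Since $U(0)\le K+N$ and $\rho_1\le MU$,
$$\mathbb E[\theta_{T+1,1}-\theta_{T+1,j}]\le\log M+\log(K+N)+\eta B_T+2 .$$
By (1.2) and (2.4), the average of the left side over $j>1$ is $\kappa\eta P_T$. As $\kappa\ge1$, this proves (3.1). $\square$

### 3.2 Proof of the matching lower bound

*Proof of (3.2).* Let $G=e^{-\kappa\theta_1}$, where $\theta_1$ is the logit of the optimal arm. Since $\kappa\le K$, we have $G\in\mathcal E_K$, and (2.1) gives
$$\mathcal L_KG=\kappa G\pi_1\sum_{j>1}\pi_j(\kappa\gamma_K-\Delta_j)\le0 .$$
Thus $\mathbb E[G_t]\le1$ for every $t$.

By (1.2), $G_t$ is the geometric mean of the ratios $\pi_{t,i}/\pi_{t,1}$ over $i>1$. The AM–GM inequality gives $(1-\pi_{t,1})/\pi_{t,1}\ge(K-1)G_t$, that is,
$$1-\pi_{t,1}\ge\frac{G_t}{G_t+\frac1{K-1}} .$$
The denominator has expectation at most $\kappa$. With $P_0=R_0=0$, (2.4) gives $\mathbb E[\log G_t]=-\kappa\eta P_{t-1}\ge-\kappa\eta R_{t-1}$. Two applications of Jensen's inequality now yield
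$$R_t-R_{t-1}\ge\Delta_{\min}\,\mathbb E[1-\pi_{t,1}]\ge\Delta_{\min}\exp\big(\mathbb E[\log G_t]-\log\kappa\big)\ge\frac{\Delta_{\min}}{\kappa}e^{-\kappa\eta R_{t-1}} .$$
By convexity of the exponential,
$$e^{\kappa\eta R_t}-e^{\kappa\eta R_{t-1}}\ge\kappa\eta\,e^{\kappa\eta R_{t-1}}(R_t-R_{t-1})\ge\eta\Delta_{\min}.$$
Summing over $t\le T$ proves (3.2). $\square$
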